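# Damping by Constraint Sampling: Incremental Constraint Projection for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constraints are usually sampled to save work. We ask whether sampling can also create convergence that exact projection lacks, and show that it can. For a monotone variational inequality over a polytope, with a unique strictly complementary solution, we define an explicit damping ratio $\Gamma$. If $\Gamma>1$, the unmodified incremental constraint projection method converges almost surely from every starting point. For separable constraints $\Gamma>1/2$ suffices, and this threshold is sharp. Thus in almost every matrix game, gradient descent-ascent converges if it projects rarely enough, and we compute the critical projection probability. We also give a problem that is solved with one sampled constraint, while the max-distance scheme with two or more samples fails almost surely.

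## 1 Introduction

Consider the *Variational Inequality* (VI) problem of finding $x^*\in X=\cap_{i=1}^mX_i$ with
$$\langle G(x^*),x-x^*\rangle\ge0\qquad\forall x\in X,\tag{1}$$
where $G:\mathbb R^n\to\mathbb R^n$ is monotone. The projection method $x_{k+1}=\Pi_X(x_k-\alpha_kG(x_k))$ can circle around $x^*$ forever, as it does in matrix games. Known remedies include an extragradient step [5], auxiliary variables that add friction [6] and, without constraints, negative step sizes [7].

The *Incremental Constraint Projection Method* (ICPM) replaces $\Pi_X$ by the projection on one random $X_i$. Wang and Bertsekas [3] proved its convergence for strongly monotone $G$. Liu, Gu and Wang [1] extended this to strictly monotone $G$. They also proposed sampling $M$ constraints per step (ICPM-SMC), and obtained rate and stability bounds for optimization that improve with $M$ (see also [2]). Iusem, Jofré and Thompson [4] treated weakly sharp problems, and reached general monotone problems by adding Tikhonov regularization. Randomly skipped projections are studied in [8, 9] as a way to save work.

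In all these works, sampling is an approximation whose error must be controlled. We ask whether this error can itself be the remedy. Our answer has three parts.

- ICPM-SMC converges globally whenever $\Gamma$ exceeds an explicit threshold (Theorem 1, with a rate in Theorem 2). It needs no strict monotonicity, weak sharpness, regularization or averaging of iterates.
- For separable constraints the threshold is sharp (Theorem 3). There is a critical sampling number *above* which convergence is lost.
- In almost every matrix game with a mixed equilibrium, gradient descent-ascent has a critical projection probability in $(0,1)$ (Corollary 2).

To our knowledge, this is the first last-iterate theory for the unmodified method that covers such games. Unlike [1, 3, 4], we assume polyhedral constraints and exact values of $G$, so only the constraints are sampled.

The mechanism is as follows. A constraint that is rarely enforced gives way by $O(\alpha_k)$, in proportion to the force on it. This displacement feeds back through $G$ and removes $O(\alpha_k^2)$ energy per step from a rotating iterate. The explicit step adds energy of the same order, and $\Gamma$ compares the two.

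A related second-order loss is known for repeatedly projected quantum evolutions [10]. Lemma 5 is modeled on descriptions of the limit sets of monotone and saddle flows [11, 12]. The drift and non-convergence arguments follow ideas of Hajek [13] and Pemantle [14].

Section 2 states the algorithms and Section 3 the assumptions. Section 4 proves convergence, Section 5 proves sharpness, and Section 6 concludes. Appendix A treats matrix games.

## 2 Algorithms

Fix sampling probabilities $p_i>0$ and weights $w_1,\dots,w_M\ge0$ with sum one, and put $\theta=\sum_lw_l^2$. The step sizes are
$$\alpha_k=R(k+1)^{-\gamma},\qquad R>0,\quad 0<\gamma\le1/2 .$$
Thus $\sum\alpha_k^2=\infty$, which lets the damping accumulate.

**Algorithm 1 (ICPM-SMC [1], fixed weights).** Choose any $x_0\in\mathbb R^n$. For $k=0,1,\dots$:

1. Set $y_k=x_k-\alpha_kG(x_k)$.
2. Draw $\omega_{k,1},\dots,\omega_{k,M}$ independently with law $p$.
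3. Set $x_{k+1}=\sum_lw_l\Pi_{\omega_{k,l}}y_k$, where $\Pi_i=\Pi_{X_i}$.

ICPM is the case $M=1$. The averaging scheme ICAPM has $w_l=1/M$, so $\theta=1/M$. We allow $X_i=\mathbb R^n$, which means that the projection is skipped.

In Section 5 we also consider the *Max Distance Projection Method* (MDPM). As in [2], it projects $y_k$ on the sampled set farthest from $y_k$. Our result for it also covers the rule of [1], which measures distance from $x_k$, if ties are broken by distance from $y_k$.

## 3 Assumptions and Preliminaries

**Assumption 1 (Basic Assumptions).**

(a) Each $X_i$ is a polyhedron, and $X$ is nonempty and bounded.

(b) $G$ is monotone and $L$-Lipschitz on $\mathbb R^n$. Problem (1) has a unique solution $x^*$, and $G$ is differentiable there.

(c) $-G(x^*)$ lies in the relative interior of the normal cone of $X$ at $x^*$.

This assumption holds throughout. Translate so that $x^*=0$, and write
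$$b=-G(0),\quad H(x)=G(x)-G(0),\quad J=\nabla G(0),\quad d(x)=\operatorname{dist}(x,X).$$
The samples before step $k$ generate $\mathscr F_k$, and $|\cdot|_q$ is the $L^q$ norm, $2\le q<\infty$. The constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line.

Let $T_i$ and $K_i$ be the tangent and normal cones of $X_i$ at $0$. Those of $X$ are $T=\cap T_i$ and $K=\sum K_i$. Put $N=\operatorname{span}K$ and $V=N^\perp$. Let $Q_i,Q,P$ be the orthogonal projectors on $\operatorname{span}K_i$, $N$, $V$. Define
$$W=\sum_ip_iQ_i,\qquad D=W^+-Q,\qquad A=PJ|_V ,$$
where $W^+$ is the pseudoinverse. Then $W$ is positive definite on $N$, and $D\succeq0$.

**Definition (Damping Ratio).** A *neutral mode* is a unit vector $e$ in the complexification of $V$ with $Ae=\mathrm i\nu e$ for a real $\nu\ne0$. Set
$$\Gamma=\min_{e\text{ neutral}}\frac{(Je)^*D(Je)}{\nu^2},\tag{2}$$
and $\Gamma=\infty$ if there is no neutral mode.

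Exact projection has $D=0$. It therefore has $\Gamma=0$ whenever a neutral mode exists.

Let $E_\nu=\ker(A-\mathrm i\nu)$ for real $\nu$. Since $J+J^T\succeq0$, every $e\in E_\nu$ satisfies $J^Te=-Je$. Hence the spaces $E_\nu$ are orthogonal and reduce $A$. Their sum is the complexification of a subspace $Z\subset V$. The map $A$ is skew on $Z$, and its eigenvalues on $V\cap Z^\perp$ have positive real parts.

By Assumption 1(c), $\langle b,z\rangle\le-c\|Qz\|$ on $T$. Therefore
$$\langle b,x\rangle\le-c\|Qx\|+C\operatorname{dist}(x,T)\le-c\|Qx\|+Cd(x).\tag{3}$$

Describe each $X_i$ by inequalities $\langle a_\iota,x\rangle\le\beta_\iota$ with $\|a_\iota\|=1$. Call an inequality *inactive* if $\beta_\iota>0$. Let $\beta>0$ be a lower bound for these positive numbers.

**Lemma 1 (Inactive Constraints).** *For each $i$ and $y$ there is $s_i(y)\ge0$ such that $\operatorname{dist}(y-\Pi_iy,K_i)\le s_i(y)$ and*
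$$\langle y-\Pi_iy,\Pi_iy-z\rangle\ge(\beta-\|z\|)s_i(y)\qquad\forall z\in T_i .$$
*In particular, $\|\Pi_iy\|^2\le\|y\|^2-2\beta s_i(y)$ and $\beta s_i(y)\le d(y)\|y\|$.*

*Proof.* Write $y-\Pi_iy=\sum\mu_\iota a_\iota$, with $\mu\ge0$ supported on inequalities tight at $\Pi_iy$. Let $s_i(y)$ be the sum of the inactive $\mu_\iota$, with $\mu$ chosen to minimize it. The other terms lie in $K_i$. For a tight inequality, $\langle a_\iota,\Pi_iy-z\rangle$ is at least $\beta-\|z\|$ if it is inactive, and at least $0$ otherwise. The last two claims follow with $z=0$. ∎

**Lemma 2 (Distance to the Feasible Set).** *Conditionally on $\mathscr F_k$, for $j\ge k$,*
$$|d(x_j)|_q+|d(y_j)|_q+|x_{j+1}-x_j|_q\le C\big(\rho^{j-k}d(x_k)+\alpha_j\big).$$
*Almost surely, $d(x_k)\le\sqrt{\alpha_k}$ for all large $k$.*

*Proof.* Hoffman's bound [15] gives $d(y)\le C\max_i\operatorname{dist}(y,X_i)$ for all $y$. Also $d^2(\Pi_iy)\le d^2(y)-\operatorname{dist}^2(y,X_i)$. Since $d$ is convex, these give $|d(x_{j+1})|_q\le\rho|d(y_j)|_q$. Since $X$ is bounded, $d(y_j)\le(1+L\alpha_j)d(x_j)+C\alpha_j$. Iterate, and use $\|x_{j+1}-y_j\|\le d(y_j)$. The last claim follows from Borel–Cantelli with $q$ large. ∎

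We will compare the iterates with the *shadow chain* on $N$,
$$u_{j+1}=\sum_lw_l\Pi_{T_{\omega_{j,l}}}(u_j+b).\tag{4}$$

**Lemma 3 (Shadow Chain).** *The chain (4) has an invariant law with all moments finite.*

*Proof.* Start at $u_0=0$. As in Lemma 2, $d_j=\operatorname{dist}(u_j,T)$ is bounded in every $L^q$. By (3),
$$\|u_{j+1}\|^2\le\|u_j+b\|^2\le\|u_j\|^2-2c\|u_j\|+C(1+d_j).$$
If $c\|u_j\|\ge C(1+d_j)$, then $\|u_{j+1}\|\le\|u_j\|-c/2$. Otherwise both norms are $O(1+d_j)$. In either case
$$\|u_{j+1}\|^{q+1}+\tfrac c2\|u_j\|^q\le\|u_j\|^{q+1}+C(1+d_j)^{q+1}.$$
Summing shows that the time-averaged laws have bounded moments. The chain is Feller, so any weak limit of these laws is invariant. ∎

Fix this invariant law, and call its mean $\bar u$.

**Assumption 2 (Separability).** $Q_iK\subset K_i$ and $(I-Q_i)K\subset K$ for all $i$.

This holds if all $T_i$ are subspaces. It also holds if $X$ is a product of polytopes and each $X_i$ enforces some of the factors, possibly none or all. We use it only where stated.

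Put $\widehat W_j=\sum_lw_lQ_{\omega_{j,l}}$. For $z\in N$ we have $\|(I-\widehat W_j)z\|\le\|z\|$ and $\mathbf E\|(I-\widehat W_j)z\|^2\le z^T(I-W)z$. Hence
$$|(I-\widehat W_j)z|_q\le\rho\|z\|\qquad(z\in N).\tag{5}$$
Let $U$ be the set of $x\in V$ that satisfy every inactive inequality strictly and have $-QG(x)\in\operatorname{ri}K$. Note that $0\in U$.

**Lemma 4 (Linear Regime).** *Let Assumption 2 hold and let $\mathcal S\subset U$ be compact. There is $\epsilon_0>0$ such that, for large $j$, $\operatorname{dist}(x_j,\mathcal S)\le\epsilon_0$ implies*
$$\operatorname{dist}(Qx_{j+1},K)\le\big(\operatorname{dist}(Qx_j,K)-\epsilon_0\alpha_j\big)_+ .$$
*If also $Qx_j\in K$, then $\Pi_iy_j=(I-Q_i)y_j$ for all $i$. The stationary shadow satisfies $\Pi_{T_i}(u_j+b)=(I-Q_i)(u_j+b)$.*

*Proof.* If $y\in K+V$, then $Q_iy\in K_i$ and $(I-Q_i)y\in T_i$. Moreau's decomposition gives $\Pi_{T_i}y=(I-Q_i)y\in K+V$. Thus the shadow started at $0$ stays in $K$, and its invariant law is supported there. This proves the last claim. It also shows that the nonexpansive map $\Pi_{T_i}$ does not increase the convex function $\operatorname{dist}(Q\,\cdot,K)$.

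For small $\epsilon_0$ and large $j$, the point $\Pi_{T_i}y_j$ is close to $\mathcal S$. It therefore satisfies the inactive inequalities and equals $\Pi_iy_j$. Moreover $K$ contains the ball in $N$ of radius $\epsilon_0$ about $-QG(x_j)$. Adding $-\alpha_jQG(x_j)$ thus reduces the distance to $K$ by at least $\epsilon_0\alpha_j$, or to zero. ∎

## 4 Convergence and Convergence Rate

Fix a horizon $\tau$. The *block* starting at $k$ ends at the first $k'$ with $t_{k'}\ge\tau$, where $t_j=\sum_{k\le l<j}\alpha_l$. Write $\alpha=\alpha_k$. As $k\to\infty$, we have $\alpha_j/\alpha\to1$ uniformly on the block. Sums over $j$ run over $k\le j<k'$.

Call a sequence of blocks *slow* if $k\to\infty$, the starting points $x_k$ are deterministic and converge to some $\bar x$, and
$$d(x_k)\le\sqrt\alpha,\qquad \mathbf E\|x_{k'}\|^2-\|x_k\|^2\ge-\alpha .$$
We show that slow blocks follow rotations (Section 4.1) and compute their energy balance (Section 4.2). Convergence and a rate follow in Sections 4.3 and 4.4.

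### 4.1 Slow Blocks

**Lemma 5.** *Along a slow sequence of blocks, with $x(t)=e^{-tA}\bar x$:*

(a) $\sum_j\mathbf E\|Qx_j\|=O(1)$ *and* $\sum_{j,i}\mathbf Es_i(y_j)=O(\alpha)$.

(b) $\bar x\in Z$, *and* $\max_{k\le j\le k'}\|x_j-x(t_j)\|\to0$ *in every* $L^q$.

(c) *For* $t\in[0,\tau]$: $x(t)\in X$, $H(x(t))=Jx(t)$, *and* $h(t):=b-QJx(t)\in K$.

*Proof.* Lemma 1 and convexity give
$$\mathbf E[\|x_{j+1}\|^2|\mathscr F_j]\le\|x_j\|^2-2\alpha_j\langle H(x_j),x_j\rangle+2\alpha_j\langle b,x_j\rangle+\alpha_j^2\|G(x_j)\|^2-2\beta\sum_ip_is_i(y_j).$$
Insert (3) and sum. We have $\langle H(x),x\rangle\ge0$, and $\sum_j\mathbf Ed(x_j)=O(1)$ by Lemma 2. Slowness then yields (a), and also $\sum_j\mathbf E\langle H(x_j),x_j\rangle=O(1)$.

Lemma 2 gives $|x_j-x_l|_q\le C|t_j-t_l|^{1/2}$. By Kolmogorov's criterion, the interpolated paths are tight and their suprema have bounded moments. By the bounds above, every limit path lies in $X\cap V$ and satisfies $\langle H(x),x\rangle=0$.

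The vector $x_j-x_{j+1}-\alpha_jG(x_j)$ is within $\sum_is_i(y_j)$ of $K$. Sum over subintervals, apply $P$ and $Q$, and use (a). Every limit path satisfies
$$\dot x=-PH(x),\qquad x(0)=\bar x,\qquad -QG(x(t))\in K .$$
This equation has a unique solution, so the convergence holds in every $L^q$.

Suppose $\langle H(x),x\rangle=0$. For any $z$, the function $s\mapsto\langle H(x)-H(sz),x-sz\rangle$ is nonnegative and vanishes at $0$. Its derivative there is zero, so $H(x)=-J^Tx$. Then $x^TJx=0$, and hence $H(x)=Jx$.

The limit is therefore $e^{-tA}\bar x$. Its norm is constant on $[0,\tau]$, and by analyticity for all $t\ge0$. This forces $\bar x\in Z$. ∎

### 4.2 Second-Order Energy Balance

**Lemma 6.** *Let $\kappa=2-\theta$ and $g(x)=\|Ax\|^2-\kappa(Jx)^*D(Jx)$. Along a slow sequence of blocks,*
$$\limsup\frac{\mathbf E\|x_{k'}\|^2-\|x_k\|^2}{\alpha}\le\int_0^\tau\Big(g(x(t))+2\langle Jx(t),\bar u\rangle\Big)dt.\tag{6}$$
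*If Assumption 2 holds and $x(t)\in U$ for all but finitely many $t\in[0,\tau]$, then (6) holds with $\kappa=2$.*

*Proof.* Start (4) at time $k$ from its invariant law, and drive it by the same samples as $x_j$. Put
$$\Delta_j=x_j-\alpha u_j,\qquad\hat y_j=\alpha(u_j+b),\qquad z_j=y_j-\hat y_j=\Delta_j-\alpha_jH(x_j)+(\alpha_j-\alpha)b,$$
$$\delta_j^i=(y_j-\Pi_iy_j)-(\hat y_j-\Pi_{T_i}\hat y_j),\qquad\bar\delta_j=\sum_ip_i\delta^i_j .$$
Then $\Delta_{j+1}=z_j-\sum_lw_l\delta_j^{\omega_{j,l}}$. Apply Lemma 1 with $z=\Pi_{T_i}\hat y_j$, and the projection inequality for $T_i$ at the point $\Pi_iy_j$. This gives
$$\langle\delta^i_j,z_j-\delta_j^i\rangle\ge(\beta-\|\hat y_j\|)s_i(y_j)\ge-\|\hat y_j\|^2s_i(y_j)/\beta .$$
The last term has expectation $O(\alpha^{5/2})$ by Lemmas 1–3. Expanding the square over the independent samples, we get
$$\mathbf E\|\Delta_{j+1}\|^2\le\mathbf E\|z_j\|^2-\mathbf E\Psi(\delta_j)+o(\alpha^2),\qquad
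\Psi(\delta)=(2-\theta)\sum_ip_i\|\delta^i\|^2-(1-\theta)\|\bar\delta\|^2 .$$
The quadratic form $\Psi$ is positive semidefinite.

Expand $\|z_j\|^2$, drop $-2\alpha_j\langle H(x_j),x_j\rangle\le0$, and sum. By Lemma 5(a), the terms $(\alpha_j-\alpha)\mathbf E\langle b,\Delta_j\rangle$ add up to $o(\alpha)$. Since $u_j\in N$ and $Qx_j\to0$, we also have $\mathbf E\|\Delta_j\|^2=\mathbf E\|x_j\|^2+o(\alpha)$. By Lemma 5(b,c), the left side of (6) is at most
$$\int_0^\tau\big(\|Jx\|^2+2\langle Jx,\bar u\rangle\big)dt-\liminf\frac1\alpha\sum_j\mathbf E\Psi(\delta_j).$$
Let $f(t)=-QJx(t)$ and $f_j=f(t_j)$. Since $\|Jx\|^2=\|Ax\|^2+\|f\|^2$, it remains to prove
$$\liminf\frac1\alpha\sum_j\mathbf E\Psi(\delta_j)\ge\int_0^\tau\langle f,Sf\rangle\,dt,\qquad S=Q+\kappa D.\tag{7}$$

**General case.** Bound $\Psi$ below by its tangent plane at $(\alpha Q_iW^+f_j)_i$. Since $\|\delta_j^i-Q_i\delta_j^i\|\le s_i(y_j)$,
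$$\Psi(\delta_j)\ge2\alpha\langle\bar\delta_j,Sf_j\rangle-\alpha^2\langle f_j,Sf_j\rangle-C\alpha\sum_is_i(y_j).$$
The last terms have total expectation $O(\alpha^2)$. Moreover,
$$\mathbf E\bar\delta_j=\mathbf E(\Delta_j-\Delta_{j+1})-\alpha_j\mathbf EH(x_j)+o(\alpha).$$
The function $Sf$ is smooth with values in $N$, and $\max_j\mathbf E\|Q\Delta_j\|\to0$. Summation by parts therefore gives $\sum_j\langle\mathbf E\bar\delta_j,Sf_j\rangle\to\int_0^\tau\langle f,Sf\rangle dt$. This proves (7).

**Separable case.** Take an interval $[t',t'']$ on which $x(t)\in U$, and a small $\epsilon>0$. By Lemmas 4 and 5(b), with probability tending to one, $\delta_j^i=Q_iz_j$ for all $i$ and all $t_j\in[t'+\epsilon,t'']$. On this event
$$Q\Delta_{j+1}=(I-\widehat W_j)Qz_j ,$$
while $Qz_j-Q\Delta_j-\alpha f_j$ is uniformly $o(\alpha)$ in $L^2$.

Let $v_{j+1}=(I-\widehat W_j)(v_j+f_j)$, started from $0$ at time $t'+\epsilon$. By (5), $v_j$ is bounded in $L^4$. Also by (5), on the event above $Q\Delta_j/\alpha-v_j$ agrees with a process that is $o(1)$ in $L^2$, uniformly for $t_j\in[t'+2\epsilon,t'']$.

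For fixed $z$ we have $\Psi((Q_iz)_i)=\|z\|^2-\mathbf E\|(I-\widehat W_j)z\|^2$. Hence, for these $j$,
$$\alpha^{-2}\mathbf E\Psi(\delta_j)\ge\mathbf E\|v_j\|^2-\mathbf E\|v_{j+1}\|^2+2\langle\mathbf Ev_j,f_j\rangle+\|f_j\|^2-o(1).$$
The recursion $\mathbf Ev_{j+1}=(I-W)(\mathbf Ev_j+f_j)$ gives $\mathbf Ev_j=Df_j+o(1)$. Summing proves (7) on $[t'+2\epsilon,t'']$ with $\kappa=2$. Finitely many such intervals cover $[0,\tau]$ up to arbitrarily small measure, and $\Psi\ge0$ elsewhere. ∎

### 4.3 Convergence Proof

**Theorem 1 (Almost Sure Convergence).** *Suppose that $\Gamma>1/(2-\theta)$, or that Assumption 2 holds and $\Gamma>1/2$. Then Algorithm 1 converges to $x^*$ almost surely, for every $x_0$, $R>0$ and $\gamma\in(0,1/2]$.*

*Proof.* Take $\kappa=2-\theta$ or $\kappa=2$ respectively, so that $\kappa\Gamma>1$. Fix $\epsilon>0$.

**Step 1: expected descent.** We claim that for some $\tau$ and all large $k$,
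$$\mathbf E[\|x_{k'}\|^2|\mathscr F_k]\le\|x_k\|^2-\alpha\quad\text{whenever }\|x_k\|\ge\epsilon,\ d(x_k)\le\sqrt\alpha .\tag{8}$$

Let $x(t)$ be any path as in Lemma 5, and let $\hat x\in X$ be its average over $[0,\tau]$. For $z\in X$, monotonicity gives
$$\langle G(z),z-x(t)\rangle\ge\langle Ax(t)-h(t),z-x(t)\rangle\ge-\langle\dot x(t),z\rangle .$$
So $\langle G(z),z-\hat x\rangle\ge-C/\tau$. By Minty's lemma, every limit of such averages as $\tau\to\infty$ solves (1). Hence $\hat x\to0$, uniformly over these paths.

Along the path, membership in $U$ amounts to finitely many strict affine inequalities in $x(t)$. They hold weakly on $[0,\tau]$. For large $\tau$ they hold strictly at $\hat x$, because they do at $0$. By analyticity, $x(t)\in U$ for all but finitely many $t$. So (6) applies in both cases.

Decompose $\bar x=\sum_\nu\bar x_\nu$ with $\bar x_\nu\in E_\nu$. Then
$$\hat x=\bar x_0+O(1/\tau),\qquad\frac1\tau\int_0^\tau g(x(t))dt=\sum_\nu g(\bar x_\nu)+O(1/\tau).$$
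Here $g(\bar x_0)\le0$, and $g(\bar x_\nu)\le-c\|\bar x_\nu\|^2$ for $\nu\neq0$ because $\kappa\Gamma>1$. The right side of (6) is thus at most $-\tau(c\|\bar x\|^2-o(1))$ as $\tau\to\infty$.

Fix $\tau$ so that this is below $-2$ when $\|\bar x\|\ge\epsilon$. If (8) failed for infinitely many $k$, compactness would give a slow sequence with $\|\bar x\|\ge\epsilon$, contradicting (6).

**Step 2: fluctuations.** Condition on a starting point with $d(x_k)\le\sqrt\alpha$. Put $\Xi=\|x_{k'}\|^2-\|x_k\|^2$ and $\Theta=\max_{k\le j\le k'}\|x_j\|^2-\|x_k\|^2$. By (3),
$$\|x_{j+1}\|^2-\|x_j\|^2\le C\alpha_jd(x_j)+\alpha_j^2\|G(x_j)\|^2,$$
so $|\Theta|_q\le C\alpha$.

For fixed samples, step $j$ is $(1+L\alpha_j)$-Lipschitz. Hence the increments of the martingale $\mathbf E[x_{k'}|\mathscr F_j]$ have norm at most $Cd(y_j)$. Burkholder's inequality and Lemma 2 give $|x_{k'}-\mathbf Ex_{k'}|_q\le C\sqrt\alpha$, and so $|\Xi-\mathbf E\Xi|_q\le C\sqrt\alpha$.

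Suppose also that $\|x_k\|\ge\epsilon$, and let $\tilde\Xi$ be $\Xi$ clipped to $[-\alpha^{1/3},\alpha^{1/3}]$. If $\mathbf E\Xi\ge-\alpha^{1/3}/2$, clipping raises the mean by at most $O(\alpha^2)$. Otherwise $\mathbf E\tilde\Xi\le-\alpha^{1/3}/2+C\sqrt\alpha$. Together with (8), this gives $\mathbf E\tilde\Xi\le-\alpha/2$ for large $k$.

It follows that $\mathbf E|\tilde\Xi|\le2\mathbf E\Theta+|\mathbf E\tilde\Xi|\le C|\mathbf E\tilde\Xi|$, and so $\mathbf E\tilde\Xi^2\le C\alpha^{1/3}|\mathbf E\tilde\Xi|$. Using $e^s\le1+s+s^2$ for $|s|\le1$, we obtain
$$\mathbf E\exp\big(\lambda(\tilde\Xi+\alpha/4)\big)\le1\qquad(0<\lambda\le c\alpha^{-1/3}).\tag{9}$$

**Step 3: conclusion.** Cut time into consecutive blocks starting at times $k_r$, and put $Y_r=\|x_{k_r}\|^2$. The steps $a_r=\alpha_{k_r}$ are of order $r^{-\gamma/(1-\gamma)}$, so $\sum a_r=\infty$. Let $I_r$ indicate that the two conditions in (8) hold. By (9) and the maximal inequality for supermartingales,
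$$\mathbf P\Big(\sup_{t\ge r}\sum_{s=r}^tI_s(\tilde\Xi_s+a_s/4)>\epsilon^2\Big)\le\exp(-c\epsilon^2a_r^{-1/3}),$$
which is summable in $r$. Almost surely, $d(x_{k_r})\le\sqrt{a_r}$ and $\Theta_r\le a_r^{1/3}$ eventually, and then $\Xi_r\le\tilde\Xi_r$.

So, almost surely for large $r$, if $Y_r,\dots,Y_t\ge\epsilon^2$ then
$$Y_{t+1}\le Y_r+\epsilon^2-\tfrac14\sum_{s=r}^ta_s .$$
Thus $Y_r<\epsilon^2$ infinitely often, and later excursions stay below $2\epsilon^2+o(1)$. Since $\Theta_r\to0$, we get $\limsup\|x_k\|^2\le2\epsilon^2$. Let $\epsilon\to0$. ∎

**About the weights.** ICPM needs $\Gamma>1$, and ICAPM needs $\Gamma>M/(2M-1)$. Averaging leaves $\Gamma$ unchanged and moves the sufficient condition toward $1/2$.

### 4.4 Rate for Affine Operators

Let $G$ be affine and let Assumption 2 hold. Apply Lemma 4 with $\mathcal S=\{0\}$. Since $\sum\alpha_k=\infty$, every path converging to $0$ eventually follows
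$$x_{k+1}=(I-\widehat W_k)y_k,\qquad y_k=(I-\alpha_kJ)x_k+\alpha_kb.\tag{10}$$

Call a neutral mode *principal* if it is an eigenvector of the Hermitian form $(Je)^*D(Je')$ on $E_\nu$. Its eigenvalue is $\chi=(Je)^*D(Je)$. Each $E_\nu$ with $\nu\ne0$ has an orthonormal basis of principal modes, and $\Gamma$ is the least value of $\chi/\nu^2$.

**Lemma 7 (Amplitude of a Mode).** *For a principal mode $e$, there are affine functions $\zeta_k=e^*x_k+O(\alpha_k(1+\|x_k\|))$ of $x_k$ such that, along (10),*
$$\zeta_{k+1}=\lambda_k\zeta_k+\xi_k+c_k+O(\alpha_k^3\|x_k\|),\qquad\lambda_k=1-\mathrm i\nu\alpha_k-\chi\alpha_k^2 .$$
*Here $c_k=O(\alpha_k^3)$ is deterministic, and*
$$\xi_k=\alpha_k\big(W^+Je+O(\alpha_k)\big)^*(W-\widehat W_k)Qy_k$$
*is a martingale difference.*

*Proof.* We seek $\ell(\alpha)=e+\alpha\ell_1+\alpha^2\ell_2$ with
$$\ell^*(I-W)(I-\alpha J)=(1-\mathrm i\nu\alpha-\chi\alpha^2)\ell^*+O(\alpha^3).$$
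Since $e^*J=\mathrm i\nu e^*-(QJe)^*$, the first order holds with $\ell_1=W^+Je+v$, for any $v$ in the complexification of $V$. The second order reads
$$\ell_2^*W=\mathrm i\nu\ell_1^*+\chi e^*-(DJe+v)^*J .$$
This is solvable if its right side vanishes on $V$, that is, if $v^*(A-\mathrm i\nu)=\chi e^*-(DJe)^*J$ on $V$. The last functional vanishes on $E_\nu$ because $e$ is principal. So such a $v$ exists.

Set $\zeta_k=\ell(\alpha_k)^*x_k-\alpha_k(DJe)^*b/(\mathrm i\nu)$ and $\xi_k=\ell(\alpha_{k+1})^*(W-\widehat W_k)y_k$. Substitute (10) and use $\alpha_{k+1}-\alpha_k=O(\alpha_k^3)$. The shift in $\zeta_k$ cancels the forcing term $\alpha_k^2(DJe)^*b$. ∎

The threshold $1/2$ is now visible, since $|\lambda_k|^2=1+(\nu^2-2\chi)\alpha_k^2+\chi^2\alpha_k^4$.

**Theorem 2 (Convergence Rate).** *Let $G$ be affine, let Assumption 2 hold, and let $\Gamma>1/2$ and $\gamma<1/2$. Then almost surely $\|x_k-x^*\|=O(k^{-\gamma+\epsilon})$ for every $\epsilon>0$.*

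*Proof.* We have $\ker A=\{0\}$, since a small vector in the kernel would also solve (1). By Theorem 1, it suffices to study (10) started from a fixed point $x_r$ at a large time $r$. Fix $q\ge2$ with $q\epsilon>1$, and put
$$B_k=1+\max_{r\le j\le k}|x_j|_q,\qquad\pi_k=\exp\Big(-c\sum_{r\le j<k}\alpha_j^2\Big).$$

By (5), $|Qx_k|_q\le\rho^{k-r}\|x_r\|+C\alpha_kB_k$. In a suitable norm, the component in $V\cap Z^\perp$ contracts by $1-c\alpha_k$ per step, with forcing $O(\alpha_k\|Qx_k\|)$. For the component in $Z$, apply Lemma 7 and Burkholder's inequality to a basis of principal modes, each with $|\lambda_k|\le e^{-c\alpha_k^2}$. Since $\gamma<1/2$,
$$\sum_{r\le j<k}\frac{\pi_k}{\pi_{j+1}}\alpha_j^{2+s}\le C\alpha_k^s\qquad(s=1,2).$$
Adding the three components gives
$$|x_k|_q\le C\pi_k(1+\|x_r\|)+C\alpha_kB_k,$$
with $C$ independent of $r$. If $C\alpha_r\le1/2$, then $B_k$ is bounded, and so $|x_k|_q=O(\alpha_k)$. Borel–Cantelli completes the proof. ∎

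## 5 Convergence Stability

### 5.1 Non-Convergence Below the Threshold

A principal mode with $2\chi<\nu^2$ exists exactly when $\Gamma<1/2$. Call it *excited* if the numbers
$$(W^+Je)^*Q_iW^+b,\qquad i=1,\dots,m,\tag{11}$$
are not all equal. Some such condition is needed: if $b=0$, a run started at $x^*$ never moves.

**Theorem 3 (Sharpness).** *Let $G$ be affine and let Assumption 2 hold. If some principal mode with $2\chi<\nu^2$ is excited, then $\mathbf P(x_k\to x^*)=0$ for every $x_0$, $R>0$ and $\gamma\in(0,1/2]$.*

*Proof.* We first find $\epsilon,c_0>0$ such that (10), started anywhere at any large time $r$, leaves the $\epsilon$-ball with probability at least $c_0$. Assume $\|x_r\|\le\epsilon$ and $\alpha_r\le\epsilon$, and let $\sigma$ be the exit time. The constants below do not depend on $\epsilon$.

Put $\Lambda_k=\prod_{j=r}^k\lambda_j$. Since $|\lambda_j|-1$ is positive and of order $\alpha_j^2$,
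$$|\Lambda_k|\to\infty,\qquad\sum_{k\ge r}\frac{\alpha_k^3}{|\Lambda_k|}\le C\alpha_r,\qquad\sum_{k\ge r}\frac{\alpha_k^4}{|\Lambda_k|^2}\le C\alpha_r^2 .$$
In the last sum, every term with $k\le r+\alpha_r^{-2}$ is at least $c\alpha_r^4$.

Let $u_r=0$ and $u_{k+1}=(I-\widehat W_k)(u_k+b)$. By (5), $u_k$ is bounded in $L^4$ and
$$|(Qx_k-\alpha_ku_k)1_{k<\sigma}|_2\le C\epsilon(\rho^{k-r}+\alpha_k).$$
Thus $\xi_k=\alpha_k^2\xi_k^0+\xi_k^1$, with martingale differences satisfying
$$\xi_k^0=(W^+Je)^*(W-\widehat W_k)(u_k+b),\qquad|\xi_k^11_{k<\sigma}|_2\le C\epsilon\alpha_k(\rho^{k-r}+\alpha_k).$$

Put $S_r=\alpha_r^{-1}\sum_{k\ge r}\alpha_k^2\xi_k^0/\Lambda_k$. On $\{\sigma=\infty\}$ we have $\zeta_{k+1}/\Lambda_k\to0$. Summing Lemma 7 shows that, on this event,
$$|S_r-z|\le S_r' ,\tag{12}$$
where $z=-\alpha_r^{-1}(\zeta_r+\sum_kc_k/\Lambda_k)$ is deterministic and $|S_r'|_2\le C\epsilon$.

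We have $\mathbf ES_r=0$, and $|S_r|_4\le C$ by Burkholder's inequality. As $k-r\to\infty$, $\mathbf Eu_k+b\to W^+b$. By Jensen's inequality, $\liminf\mathbf E|\xi^0_k|^2$ is at least $\theta$ times the variance of (11) under $p$, which is positive. Hence $\mathbf E|S_r|^2\ge c$ for large $r$.

The Paley–Zygmund inequality now gives $\mathbf P(|S_r-z|^2\ge c/2)\ge2c_0$, uniformly in $z$. For small $\epsilon$, Markov's inequality gives $\mathbf P(S_r'^2\ge c/2)\le c_0$. By (12), $\mathbf P(\sigma<\infty)\ge c_0$.

Finally, let $\mathcal E_r$ be the event that the algorithm follows (10) and stays in the $\epsilon$-ball from time $r$ on. These events increase with $r$, and their union contains $\{x_k\to0\}$. For large $s$,
$$\mathbf P(\mathcal E_r|\mathscr F_s)\le\mathbf P(\mathcal E_s|\mathscr F_s)\le1-c_0 .$$
Lévy's zero–one law gives $\mathbf P(\mathcal E_r)=0$. ∎

### 5.2 Critical Sampling Number

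**Special case when $W=pQ$.** For a scalar $p$, the condition $\Gamma>1/2$ becomes
$$p<p^*:=\min_{e\text{ neutral}}\frac{2\|QJe\|^2}{\nu^2+2\|QJe\|^2}.\tag{13}$$
For instance, let $X$ be a product of $m$ polytopes, and at each step enforce $M$ factors drawn without replacement. This is Algorithm 1 with one set for each choice of $M$ factors, and $p=M/m$. It converges if $M<mp^*$. For affine $G$ with excited modes, it fails if $mp^*<M<m$.

The max-distance scheme can cross the threshold already at $M=2$.

**Corollary 1.** *There is a monotone problem with two constraints in $\mathbb R^3$ with the following behavior under uniform sampling, from every starting point. ICPM, and ICAPM with any $M$, converge to $x^*$ almost surely. MDPM with any $M\ge2$ converges to $x^*$ with probability zero.*

*Proof.* Let $X_1$ be the half-space where the third coordinate is nonpositive, let $X_2=[-1,1]^3$, and take
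$$G(x)=\begin{pmatrix}0&2&0\\-2&0&-3\\0&3&0\end{pmatrix}x-\begin{pmatrix}0\\0\\1\end{pmatrix}.$$
The origin is a strictly complementary solution. Testing (1) at $0$ shows that every solution lies in $V$. The solution set is convex and $A$ is invertible, so the solution is unique. Assumption 2 holds because $Q_1=Q$ and $Q_2=0$.

The modes are $(1,\pm\mathrm i,0)/\sqrt2$, with $\nu^2=4$, $\|QJe\|^2=9/2$ and $(Je)^*b\ne0$. They are excited, and $p^*=9/13$. ICPM and ICAPM have $p=1/2$, so Theorem 1 applies.

Near $0$, MDPM projects on $X_1$ if it is sampled and does nothing otherwise. There it coincides with ICPM with $p_1=1-2^{-M}\ge3/4>p^*$. The proof of Theorem 3 uses the algorithm only near $0$, so it applies. ∎

### 5.3 A Brief Summary

| Constraints | Operator | Condition | Last iterate, almost surely |
|---|---|---|---|
| Polyhedral | Monotone | $\Gamma>1/(2-\theta)$ | Converges to $x^*$ |
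| Separable | Monotone | $\Gamma>1/2$ | Converges to $x^*$ |
| Separable | Affine monotone | $\Gamma>1/2$, $\gamma<1/2$ | Error $O(k^{-\gamma+\epsilon})$ |
| Separable | Affine monotone | $\Gamma<1/2$, excited | Does not converge to $x^*$ |

## 6 Conclusion

Constraint sampling damps the rotations that defeat the projection method. The damping ratio depends only on the Jacobian at the solution, the active constraints and the sampling law, yet it controls convergence from every starting point. Averaging sampled projections preserves the damping, while enforcing more constraints per step can destroy it. We leave open the exact threshold for non-separable constraints and the effect of noise in $G$.

## A Using Constraint Sampling in Matrix Games

Consider $\min_x\max_yx^TBy$ over two simplices, so that $G(x,y)=(By,-B^Tx)$. Run simultaneous gradient descent-ascent, and at each step project on the product of the simplices only with probability $p$. This is ICPM with $X_1=X$ and $X_2=\mathbb R^n$.

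Let $B_0$ be the compression of $B$ to the zero-sum vectors on the two equilibrium supports. Let $(\sigma,a,c)$ range over its singular values and unit left and right singular vectors.

**Corollary 2.** *For Lebesgue-almost every $B$, the following holds from every starting point. If the equilibrium is pure, the method converges to it almost surely for every $p\in(0,1)$. Otherwise*
$$p^*=\min_{(\sigma,a,c)}\Big(1-\frac{\sigma^2}{\|Bc\|^2+\|B^Ta\|^2-\sigma^2}\Big)$$
*lies in $(0,1)$. The method then converges to the equilibrium with probability one if $0<p<p^*$, and with probability zero if $p^*<p<1$.*

*Proof.* Games with a unique equilibrium $(x^*,y^*)$ form an open dense set. In such games the supports have equal size, and unused pure strategies are strictly suboptimal [16]. The set is semialgebraic, so it has full measure. Thus Assumptions 1 and 2 hold, with $W=pQ$. A pure equilibrium has $V=\{0\}$, so $\Gamma=\infty$.

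In the mixed case, $B_0$ has simple positive singular values for almost every $B$. The principal modes are then $e=(a,\pm\mathrm ic)/\sqrt2$ with $\nu=\pm\sigma$, and (13) gives the stated formula.

It remains to show that $(Je)^*b\ne0$ almost everywhere. This gives excitation, and also $QJe\ne0$ because $b\in N$. The imaginary part of $(Je)^*b$ is $\pm\langle Bc,By^*\rangle/\sqrt2$.

Fix a pair of supports. Adding $\mathbf 1w^T$ to $B$ preserves $B_0$ and shifts $\mathbf 1^TBc$ by a nonzero multiple of $\langle w,c\rangle$. By Fubini's theorem, $\mathbf 1^TBc\neq0$ almost everywhere. Adding $t\mathbf 1\mathbf 1^T$ preserves the equilibrium, $B_0$ and $Bc$, and shifts $\langle Bc,By^*\rangle$ by $t\,\mathbf 1^TBc$. So $\langle Bc,By^*\rangle\ne0$ almost everywhere. Now apply Theorems 1 and 3. ∎

**Remark.** The game $B=\begin{pmatrix}2&-1\\-1&1\end{pmatrix}$ satisfies these genericity conditions and has $p^*=2/27$. With exact projection ($p=1$), recursion (10) keeps the error in $V$, where $A$ is skew, so its norm cannot decrease. The exactly projected method can therefore converge only by landing on the equilibrium in finitely many steps.
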